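# How many latent classes can fuzzy modularity find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing proposed the fuzzy modularity of $RR'$, where $R$ is the response matrix, to score mixed memberships and to choose the number $K$ of latent classes in the Grade of Membership model. We ask how many classes this criterion prefers. If the memberships have a log-concave distribution, every maximizer of the population criterion is a hard partition with at most 80 classes, whatever $K$ and the item parameters are. Equivalently, the propeller problem of Khot and Naor, recently solved for the standard Gaussian measure, has at most 80 cells for every centered log-concave measure in every dimension. For Dirichlet memberships with smallest parameter $\alpha<1$, all but a prescribed fraction of the subjects fall in $O(1/\alpha)$ classes, and this order is sharp. The conclusions pass to the observed response matrix, up to classes of vanishing size, under a weak sparsity condition.

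**Keywords:** Categorical data; Grade of Membership model; fuzzy modularity; log-concave measure; propeller problem

## 1. Introduction

Questionnaires, examinations and rating systems record the categorical responses of $N$ subjects to $J$ items. The Grade of Membership (GoM) model [2] explains such data by $K$ latent classes, among which each subject divides a unit of membership. In applications both the memberships and $K$ are unknown.

Qing [1] addresses both difficulties with one criterion. The matrix $RR'$ is treated as a weighted network, and a candidate membership matrix is scored by its fuzzy modularity [3]. Algorithms are ranked by this score, and $K$ is chosen to maximize it. The criterion has been extended to weighted and multi-layer responses [4, 5]. It works well in the simulations of [1], where $K\le3$, and on four real datasets the best-scoring solutions have 3, 2, 2 and 2 classes.

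This raises a question: *could the criterion ever prefer a large number of classes?* We show that the answer is governed by how mixed the subjects are. Our contributions are as follows.

- For log-concave memberships, including every Dirichlet law with all parameters at least 1, every population maximizer has at most 80 classes (Theorem 1). The bound involves neither $K$ nor the item parameters, and it counts arbitrarily small classes.
- For Dirichlet memberships with smallest parameter $\alpha<1$, the largest possible number of substantial classes has order $1/\alpha$ (Theorems 2 and 3).
- Near-maximizers of the observed modularity inherit these bounds (Theorem 4). Two examples show that the criterion already misranks solutions for small $K$.

Section 2 reviews related works, and Section 3 sets up the model. Section 4 treats the oracle case and Section 5 the observed responses. Section 6 gives the examples, and Section 7 concludes. Proofs are in the Appendix.

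## 2. Related works

For known $K$, spectral estimators of the GoM model are analyzed in [1, 6]. When all subjects are pure, $K$ can be estimated by goodness-of-fit tests [7]. These works do not describe the maximizers of fuzzy modularity.

For networks, the resolution limit [8] says that modularity can merge communities that are small relative to the total edge weight. The effect studied here persists for balanced classes and unlimited data. It is also known that $k$ classes attain a fraction $1-1/k$ of the maximum modularity [9], but this does not bound the number of classes in a maximizer. The reformulation of modularity as vector partitioning is developed in [10, 11]. It gives a bound in terms of rank, which here grows with $K$.

The closest mathematical work concerns the propeller problem. Khot and Naor [12] asked which partition of standard Gaussian space maximizes the sum of the squared first moments of its cells, and conjectured that three planar sectors do. This was proved in $\mathbb R^3$ in [13] and in all dimensions by OpenAI [14]. Heilman [15] simplified the proof and established uniqueness. The argument in [15] uses Gaussian rearrangement, Ehrhard's inequality and the independence of orthogonal projections. None of these is available for a general membership law, and we know of no earlier dimension-free bound on the number of cells for general log-concave measures.

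Our proof shares two steps with the Gaussian proof as presented in [15]: deleting one score, and examining the cell with the smallest moment. The new step is Lemma 2. It uses Ball's convexity theorem [16] to compare that cell with each other cell, however different their sizes are.

## 3. The GoM model and its fuzzy modularity

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $R$ | $N\times J$ response matrix | $X$ | Population feature vector |
| $\Pi$ | $N\times K$ membership matrix | $m$ | Number of classes of a partition |
| $\Theta=\rho B$ | Item parameter matrix | $p_k,\ z_k$ | Mass and moment of class $k$ |
| $\rho$ | Sparsity parameter | $r_k$ | $\lVert z_k\rVert$ |
| $P_v$ | Orthogonal projection onto $v^\perp$ | $\mathbb E[Y;\mathcal C]$ | $\mathbb E[Y1_{\mathcal C}]$ |

*Table 1. Notation.*

Let $K\ge2$. The rows of $\Pi$ are probability vectors, and $\Theta=\rho B$ with $B\in[0,1]^{J\times K}$ and $0<\rho\le M$. The entries of $R$ are independent, with
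$$R(i,j)\sim\mathrm{Binomial}\big(M,\mathscr R(i,j)/M\big),\qquad \mathscr R=\Pi\Theta'.$$

Put $A=RR'$, $d_i=\sum_{i'}A(i,i')$ and $\omega=\sum_id_i$. The fuzzy modularity of a membership matrix $F$, with $N$ rows and any number of columns, is
$$Q(F)=\frac1\omega\sum_{i,i'}\Big(A(i,i')-\frac{d_id_{i'}}\omega\Big)F(i,:)F(i',:)'.$$
We set $Q=0$ if $R=0$. With $c=R'\mathbf 1$, the degree vector is $Rc$ and $\omega=\|c\|^2$. Hence
$$Q(F)=\|P_cR'F\|_F^2/\|c\|^2. \tag{1}$$

**Assumption 1.** As $N\to\infty$, with $K$ arbitrary but fixed:

- the empirical law of the rows of $\Pi$ converges weakly to a law $\mu$ whose density on the simplex is positive near its mean $\bar\pi$;
- $B'B/J$ converges to a positive definite matrix $\Gamma$;
- $\rho\min(N,J)\to\infty$.

The assumption allows $o(N)$ pure subjects, so it is compatible with the identifiability conditions of [1].

Let $\pi\sim\mu$ and $\beta=\Gamma^{1/2}\bar\pi$, and define
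$$X=\Lambda\pi,\qquad \Lambda=P_\beta\Gamma^{1/2}/\|\beta\|. \tag{2}$$
Call a random vector in $\mathbb R^d$ *regular* if it has mean zero and a density that is positive near the origin. The kernel of $\Lambda$ is the line through $\bar\pi$, so $\Lambda$ maps the affine hull of the simplex bijectively onto $\beta^\perp$. Thus $X$ is regular in dimension $d=K-1$, and it is log-concave whenever $\mu$ is.

**Definition 1.** A *fuzzy partition* is a finite or countable family $f=(f_k)$ of nonnegative measurable functions with sum 1. For an integrable random vector $X$, its masses, moments and value are
$$p_k=\mathbb Ef_k(X),\qquad z_k=\mathbb E[Xf_k(X)],\qquad V(f)=\sum_k\|z_k\|^2.$$
Classes of mass zero are not counted. The partition is *optimal* if $V(f)=V^*:=\sup V$.

Section 5 shows that optimal partitions exist and that $V$ is the limit of $Q$. For standard Gaussian $X$, maximizing $V$ is the propeller problem.

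## 4. The number of classes in the oracle case

### 4.1. Structure of optimal partitions

**Lemma 1.** *Let $X$ be regular in $\mathbb R^d$, and let $f$ be optimal with $m$ classes. Put $r_k=\|z_k\|$ and $Y_k=\langle z_k,X\rangle$.*

*(a) (Hard classes) We have $m\le d+1$, $z_k\neq0$, $\sum_kz_k=0$, and $\langle z_k,z_l\rangle<0$ for $k\ne l$. Almost surely, $f_k(X)$ is the indicator of $\mathcal C_k=\{Y_k>Y_l\text{ for all }l\ne k\}$.*

*(b) (Cutting) For every set $\mathcal S$ of classes and every unit vector $u$,*
$$\Big(\sum_{k\in\mathcal S}\mathbb E\big[|\langle u,X\rangle|f_k(X)\big]\Big)^2\le2\sum_{k\in\mathcal S}r_k^2.$$

*(c) (Spread) $\sum_kz_kz_k'/r_k^2\preceq2I$.*

*(d) (Rescaling) For every $k$ and every real $t$,*
$$\mathbb E\Big[\big(\max_{l\ne k}Y_l-tY_k\big)_+;\mathcal C_k\Big]+\sum_{l\ne k}\mathbb E\big[(tY_k-Y_l)_+;\mathcal C_l\big]\le\frac{(t-1)^2}2\,r_k^2.$$

Part (a) adapts the Gaussian arguments of [12] and [15, Lemma 2.1]. The case $t=0$ of (d) is a form of the score deletion used in [15, Lemma 5.2].

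### 4.2. Log-concave memberships

Lemma 1(d) limits what class $k$ can take from all the other classes together when its score is inflated. Under log-concavity, it takes a definite amount from each of them.

**Lemma 2.** *In Lemma 1, suppose that $X$ is log-concave. Let $k\ne l$ satisfy $r_k\le r_l$, and put $\gamma=-\langle z_k,z_l\rangle/r_k^2$. Then*
$$\mathbb E\Big[\big(\tfrac43Y_k-Y_l\big)_+;\mathcal C_l\Big]>\frac{1-17\gamma}{1134}\,r_k^2.$$

For fixed $k$, the numbers $\gamma$ add up to 1 over $l\neq k$. Comparing the two lemmas at the class with the smallest moment gives the main result.

**Theorem 1.** *Let $X$ be a centered random vector with a log-concave density on $\mathbb R^d$. Every optimal partition has at most $80$ classes. In particular, if $\mu$ is log-concave, every optimal partition for (2) has at most $\min(K,80)$ classes, for every $\Gamma$.*

No symmetry or condition on the covariance is required.

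### 4.3. Dirichlet memberships

A Dirichlet law is log-concave exactly when all its parameters are at least 1. Smaller parameters produce purer subjects, and the criterion can then keep more classes.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mu=\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$, $\alpha=\min(1,\alpha_1,\dots,\alpha_K)$ and $0<\varepsilon\le1/2$. For every $\Gamma$, each optimal partition for (2) has a set of at most*
$$C\alpha^{-1}\log^3(1/\varepsilon)$$
*classes whose total mass is at least $1-\varepsilon$.*

Call the design *symmetric* if $\mu=\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and $\Gamma$ is a linear combination of $I$ and $\mathbf 1\mathbf 1'$. Then $X$ is a positive multiple of $\pi-\mathbf 1/K$. Independent uniform item parameters, as in the simulations of [1], give $\Gamma=I/12+\mathbf 1\mathbf 1'/4$.

**Theorem 3.** *In the symmetric design with $K\alpha\le2^{-12}$, every optimal partition has exactly $K$ classes, each of mass between $3/(4K)$ and $3/(2K)$.*

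For small $\alpha$, take $K=\lfloor2^{-12}/\alpha\rfloor$. At least $K/3$ classes are then needed to cover half of the population. Hence the factor $\alpha^{-1}$ in Theorem 2 is sharp.

## 5. Asymptotics for the observed response matrix

The passage to data rests on the following stability property.

**Lemma 3.** *Let $X$ be regular, and suppose that the law of $X_n$ converges to that of $X$ in the Wasserstein distance $W_1$. Then the supremal values for $X_n$ converge to $V^*$. If fuzzy partitions for $X_n$ have values tending to $V^*$, then along a subsequence their decreasingly ordered masses converge in $\ell_1$ to those of an optimal partition for $X$. In particular, an optimal partition for $X$ exists.*

**Theorem 4.** *Under Assumption 1, $\sup_FQ(F)\to V^*$ in probability. Let $\hat F$ be any data-dependent membership matrix with $Q(\hat F)\ge\sup_FQ(F)-o_P(1)$, and let $\hat p_1\ge\hat p_2\ge\cdots$ be its column means. Then the $\ell_1$ distance from $\hat p$ to the set of ordered mass vectors of optimal partitions tends to zero in probability. In particular, for log-concave $\mu$,*
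$$\sum_{k>80}\hat p_k\longrightarrow0\quad\text{in probability}.$$
*If instead $\hat\Pi$ is consistent, meaning that $N^{-1}\sum_{i,a}|\hat\Pi(i,a)-\Pi(i,a)|=o_P(1)$ after relabeling, then in probability*
$$Q(\hat\Pi)\longrightarrow V_0:=\sum_{a=1}^K\|\mathbb E[X\pi_a]\|^2<V^*.$$

The mass bounds of Theorems 2 and 3 transfer in the same way. The last assertion shows that, under Assumption 1, no estimator is both consistent and asymptotically optimal for the criterion.

**Remark 1.** Fix $K\ge3$ in the symmetric design and let $\alpha\to\infty$. After standardization, $X$ converges to a standard Gaussian vector in law, and in $W_1$ because its second moments are bounded. By [14] and [15, Remark 1.2], the only Gaussian maximizers are three $120^\circ$ sectors times an orthogonal subspace. Lemma 3 then shows that the optimal masses tend to $(\frac13,\frac13,\frac13,0,\dots)$. With the same $K$ latent classes throughout, the criterion therefore prefers $K$ classes for small $\alpha$, at most 80 for $\alpha\ge1$, and three in the limit.

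## 6. Two explicit examples

**Proposition 1.** *(a) Let $\mu$ be Dirichlet with all parameters at least 1. For every $K\ge2$ and every $\Gamma$, some hard partition $f$ into two classes satisfies*
$$\frac{V_0}{V(f)}\le\frac{e^2}{e-1}\cdot\frac{K-1}{K(K+1)}<\frac34.$$

*(b) In the symmetric design with $\alpha=1$ and $K\ge8$, assigning every subject to its dominant latent class scores strictly less than a partition into seven classes.*

In (a), the true memberships lose to a single hyperplane cut by a factor that grows at least linearly in $K$. Part (b) shows that rounding the true memberships does not repair the ranking.

## 7. Conclusion

The number of classes preferred by the fuzzy modularity of $RR'$ has a ceiling determined by the membership law. The ceiling is an absolute constant for log-concave laws, and it has order $1/\alpha$ for Dirichlet laws with small parameter $\alpha$. A maximizer with few classes is therefore compatible with an arbitrarily large $K$.

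Three questions remain open. First, we know only that the best constant in Theorem 1 lies between 3 and 80. Second, Theorem 2 does not count classes of very small mass. Third, our theorems concern the criterion and its near-maximizers. The procedures of [1] compare only the outputs of a given spectral algorithm, and we do not analyze those outputs when the number of classes is misspecified.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Merge the classes in $\mathcal S$, and split the result according to the sign of $\langle u,X\rangle$. The two new moments have components $b_+$ and $-b_-$ along $u$, where $b_++b_-$ is the sum inside the square in (b). Optimality gives $b_+^2+b_-^2\le\sum_{\mathcal S}r_k^2$, which proves (b). Since $X$ has a density, (b) implies $z_k\ne0$. Also $\sum_kz_k=\mathbb EX=0$.

Merging two classes changes $V$ by $2\langle z_k,z_l\rangle$, so $\langle z_k,z_l\rangle\le0$. The Gram matrix of any finite family of the vectors $z_k/r_k$ is thus $I-O$, with $O$ symmetric and entrywise nonnegative. The largest eigenvalue of $O$ is at most 1, so $\|O\|\le1$ by the Perron–Frobenius theorem. This proves (c). Taking traces gives $m\le2d$, so $m$ is finite.

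Given vectors $w_1,\dots,w_m$, partition the space according to the largest $\langle w_k,x\rangle$. The inequality $\|z\|^2\ge2\langle w,z\rangle-\|w\|^2$ gives
$$2\,\mathbb E\max_k\langle w_k,X\rangle\le V^*+\sum_k\|w_k\|^2. \tag{3}$$
For $w_k=z_k$ this reads $\mathbb E\max_kY_k\le V^*=\mathbb E\sum_kf_k(X)Y_k$. Hence $f$ puts weight only on maximal scores. The $z_k$ are distinct, so ties have probability zero and $f_k(X)=1_{\mathcal C_k}$. In particular,
$$\mathbb E[Y_l;\mathcal C_k]=\langle z_k,z_l\rangle\quad\text{for all }k,l. \tag{4}$$

Put $h_t=\max(tY_k,\max_{l\ne k}Y_l)$. Using (3) with $w_k=tz_k$ and $w_l=z_l$ otherwise gives $\mathbb E(h_t-h_1)\le(t^2-1)r_k^2/2$. Subtracting $(t-1)\mathbb E[Y_k;\mathcal C_k]=(t-1)r_k^2$ yields (d).

For strictness we follow [15, Lemma 2.1]. Suppose that $\langle z_k,z_l\rangle=0$. Then $m\ge3$, and merging the two classes gives another optimal partition. With $U=\max_{j\ne k,l}Y_j$, it follows that $\mathcal C_k\cup\mathcal C_l=\{Y_k+Y_l>U\}$ almost surely.

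At the point $z_k-sz_l$ we have $Y_k=r_k^2$ and $Y_l=-sr_l^2$. The value of $U$ is nonpositive at $s=0$, and it tends to infinity with $s$ because the scores sum to zero. Just before it first reaches $r_k^2$, we have $Y_k+Y_l<U<Y_k$. These inequalities define a nonempty open cone, which has positive probability by regularity. This is a contradiction.

Finally, at most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products. ∎

### A.2. Proof of Lemma 2

We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following result.

**Ball's theorem** ([16]; [17, Theorem 2.5.5] for functions that need not be even). *If $G:\mathbb R^n\to[0,\infty)$ is integrable and log-concave with $G(0)>0$, and $p>0$, then $v\mapsto\big(\int_0^\infty s^{p-1}G(sv)\,ds\big)^{-1/p}$ is convex, with values in $[0,\infty]$.*

The lemma is trivial for $\gamma>1/17$, so assume $0<\gamma\le1/17$. Then $z_k$ and $z_l$ are linearly independent, since antiparallel vectors would give $\gamma=r_l/r_k\ge1$. Define
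$$S=Y_k+Y_l,\qquad D=Y_k-Y_l,\qquad W=\max\big(0,\max_{j\ne k,l}Y_j\big).$$
On $\{S>0\}$ put $\xi=D/S$ and $\eta=W/S$. Within this event, up to null sets,
$$\mathcal C_k=\Big\{\xi>0,\ \eta\le\frac{1+|\xi|}2\Big\},\qquad \mathcal C_l=\Big\{\xi<0,\ \eta\le\frac{1+|\xi|}2\Big\}. \tag{5}$$

*Step 1: a convex function of two variables.* Choose linear coordinates $(s,t,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ with $s=S$ and $t=D$. Let $\varphi$ be the log-concave density of $X$ in these coordinates. Define
$$\Phi(x,y)=\int_0^\infty\!\!\int s^2\varphi(s,sx,v)\,1\{W(s,sx,v)\le sy\}\,dv\,ds,$$
omitting the inner integral if $d=2$. The function $\Phi$ is nondecreasing in $y$. The substitution $t=sx$ shows that
$$\mathbb E[S;\ S>0,\ \xi\in dx,\ \eta\le y]=\Phi(x,y)\,dx, \tag{6}$$
also when $y$ depends measurably on $x$.

Since $W$ is convex, Prékopa's theorem shows that
$$G_n(s,t,w)=e^{-|w|/n}\int\varphi(s,t,v)\,e^{-n(W(s,t,v)-w)_+}\,dv$$
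is log-concave. It is also integrable and positive at the origin. Log-concave densities decay exponentially, so dominated convergence gives
$$\int_0^\infty s^2G_n(s,sx,sy)\,ds\longrightarrow\Phi(x,y).$$
By Ball's theorem with $p=3$, the function $\Phi^{-1/3}$ is convex on $\mathbb R^2$.

*Step 2: two barycenters.* For $j\in\{k,l\}$, let $L_j=\mathbb E[S_+;\mathcal C_j]$. Let $\mathbb E_j$ denote expectation under the probability measure with density $S_+1_{\mathcal C_j}/L_j$. Put $b_j=\mathbb E_j|\xi|$ and $y_j=\mathbb E_j\eta$. The means of $(\xi,\eta)$ under the two measures are $(b_k,y_k)$ and $(-b_l,y_l)$.

Since $|\langle z_k,z_l\rangle|\le\gamma r_j^2$, equation (4) gives
$$L_j\ge\mathbb E[S;\mathcal C_j]\ge(1-\gamma)r_j^2,\qquad L_jb_j\le\mathbb E[|D|;\mathcal C_j]\le(1+\gamma)r_j^2. \tag{7}$$
Lemma 1(d) with $t=0$ gives $L_jy_j\le\mathbb E[W;\mathcal C_j]\le r_j^2/2$. Therefore
$$y_j\le y_*:=\frac1{2(1-\gamma)}. \tag{8}$$
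On $\mathcal C_l$ we have $|D|-S/3=-\frac43(Y_k-Y_l/2)$. Lemma 1(d) for class $l$ with $t=1/2$ thus gives $L_l(b_l-1/3)\ge-r_l^2/6$. Hence
$$b_l\ge\frac13-\frac1{6(1-\gamma)}\ge\frac5{32}>\frac17. \tag{9}$$

*Step 3: $\Phi$ is large at both barycenters.* Put $g(x)=\Phi(x,(1+|x|)/2)$, $I_k=(0,\infty)$ and $I_l=(-\infty,0)$. By (5) and (6), under $\mathbb E_j$ the variable $\xi$ has density $g/L_j$ on $I_j$. Given $\xi=x$, the distribution function of $\eta$ is $\Phi(x,y)/g(x)$ for $y\le(1+|x|)/2$.

A distribution function evaluated at its own random variable is stochastically at least uniform on $[0,1]$. Since $\int_0^1u^{-1/3}du=3/2$, we get
$$\mathbb E_j\,\Phi(\xi,\eta)^{-1/3}\le\frac3{2L_j}\int_{I_j}g^{2/3}.$$
Hölder's inequality gives
$$\int_{I_j}g^{2/3}\le\Big(\int_{I_j}(|x|+b_j)\,g(x)\,dx\Big)^{2/3}\Big(\int_0^\infty\frac{dx}{(x+b_j)^2}\Big)^{1/3}=(4L_j^2b_j)^{1/3}.$$
Now apply Jensen's inequality to $\Phi^{-1/3}$, and use (7) and $r_j\ge r_k$:
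$$\Phi(\mathbb E_j\xi,\,y_j)\ge\frac{2L_j}{27b_j}\ge\phi:=\frac2{27}\,\frac{(1-\gamma)^2}{1+\gamma}\,r_k^2.$$
By (8) and monotonicity, $\Phi\ge\phi$ at $(b_k,y_*)$ and at $(-b_l,y_*)$. Convexity of $\Phi^{-1/3}$ and (9) then give
$$\Phi(x,y_*)\ge\phi\qquad\text{for }-\tfrac17\le x\le0. \tag{10}$$

*Step 4: integration.* Put $x_*=\gamma/(1-\gamma)<1/7$, so that $y_*=(1+x_*)/2$. By (10), $g(x)\ge\phi$ for $-1/7\le x\le-x_*$. On $\{S>0\}$ we have $\frac43Y_k-Y_l=\frac76S(\xi+\frac17)$. Therefore
$$\mathbb E\Big[\big(\tfrac43Y_k-Y_l\big)_+;\mathcal C_l\Big]\ge\frac76\,\phi\int_{-1/7}^{-x_*}\Big(x+\frac17\Big)dx=\frac{(1-7x_*)^2}{84}\,\phi=\frac{(1-8\gamma)^2}{1+\gamma}\cdot\frac{r_k^2}{1134}.$$
The lemma follows because $(1-8\gamma)^2-(1+\gamma)(1-17\gamma)=81\gamma^2>0$. ∎

### A.3. Proof of Theorem 1

The mean of a log-concave density lies in the interior of its support, so $X$ is regular. Choose $k$ with $r_k$ minimal. Since $\sum_lz_l=0$, the numbers $\gamma_l=-\langle z_k,z_l\rangle/r_k^2$, $l\ne k$, add up to 1. Sum Lemma 2 over $l$, and apply Lemma 1(d) with $t=4/3$:
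$$\frac{(m-1)-17}{1134}<\frac1{18}.$$
Hence $m<81$. In the GoM model we also have $m\le d+1=K$. ∎

### A.4. Proof of Theorem 2

Here $\lesssim$ hides absolute constants. Write $\pi_a=G_a/\sum_bG_b$ with independent $G_a\sim\mathrm{Gamma}(\alpha_a,1)$, and put $Z=\Lambda G=(\sum_bG_b)X$. The sum $\sum_bG_b$ is independent of $\pi$. Thus the vectors $\zeta_k=\mathbb E[Z;\mathcal C_k]$ are a common positive multiple of the $z_k$, and Lemma 1(b),(c) hold with $Z,\zeta_k$ in place of $X,z_k$. Let $\sigma_1^2\ge\dots\ge\sigma_d^2>0$ be the eigenvalues of the covariance matrix of $Z$.

*Step 1: an upper bound on moments.* Suppose that $U=\langle u,Z\rangle$ has variance at most $\sigma^2$, and that $\mathbb P(\mathcal C)\ge\alpha e^{-j}$ with $j\ge1$. We claim that
$$\mathbb E[U\mid\mathcal C]\le4j\sigma/\sqrt\alpha. \tag{11}$$
Write $U=\sum_at_a(G_a-\alpha_a)$, where $\sum_a\alpha_at_a^2\le\sigma^2$, and put $\lambda=\sqrt\alpha/(2\sigma)$. Then $|\lambda t_a|\le1/2$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$,
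$$\mathbb E\big[e^{\lambda U}-1-\lambda U\big]\le e^{\alpha/4}-1\le\alpha/2.$$
The integrand is a nonnegative convex function of $U$. Hence $y=\lambda\mathbb E[U\mid\mathcal C]$ satisfies $e^y-1-y\le e^j/2$. As $e^y-1-y\ge e^y/2$ for $y\ge2$, we get $y\le2j$, which is (11).

*Step 2: a small-ball bound.* For $q\le d$, let $\tilde Z\in\mathbb R^q$ consist of the first $q$ principal components of $Z$, scaled to unit variance. Dropping zero terms, write $\tilde Z=\sum_aG_aw_a$. Put $u_a=w_a/\|w_a\|$ and $\kappa_a=\alpha_a\|w_a\|^2$. Then $\sum_a\kappa_au_au_a'=I_q$, so $\sum_a\kappa_a=q$ and $\alpha\|w_a\|^2\le\kappa_a\le1$.

We combine the Fourier transform with the geometric Brascamp–Lieb inequality, following Ball's method for sections of cubes [18]. For such $\kappa_a,u_a$, nonnegative measurable $h_a$, and a standard Gaussian $g\in\mathbb R^q$, that inequality states
$$\mathbb E\prod_ah_a(\langle g,u_a\rangle)^{\kappa_a}\le\prod_a\big(\mathbb Eh_a(g_1)\big)^{\kappa_a}.$$
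Define $c_0>0$ by $e^{-2c_0}=\mathbb E(1+g_1^2)^{-1/2}$. The Gamma characteristic function and the inequality $1+sx\ge(1+x)^s$, valid for $x\ge0$ and $0\le s\le1$, give
$$\begin{aligned}\mathbb Ee^{-\alpha\|\tilde Z\|^2/2}=\mathbb Ee^{i\sqrt\alpha\langle g,\tilde Z\rangle}&\le\mathbb E\prod_a\big(1+\alpha\langle g,w_a\rangle^2\big)^{-\alpha_a/2}\\&\le\mathbb E\prod_a\big(1+\langle g,u_a\rangle^2\big)^{-\alpha\kappa_a/2}\\&\le\big(\mathbb E(1+g_1^2)^{-\alpha/2}\big)^q\le e^{-2c_0\alpha q}.\end{aligned}$$
The last step is Jensen's inequality, using $\alpha\le1$. By Markov's inequality,
$$\mathbb P\big(\|\tilde Z\|^2\le2c_0q\big)\le e^{-c_0\alpha q}. \tag{12}$$

*Step 3: counting.* For an integer $j\ge1$, let $n_j$ be the number of classes with $\alpha e^{-j}<p_k\le\alpha e^{1-j}$. We show that $n_j\lesssim j^2/\alpha$.

Put $q=\lceil(j+1)/(c_0\alpha)\rceil$. If $d\le q$, then $n_j\le q+1$ and we are done. Otherwise let $\mathcal H$ be the span of the first $q$ principal directions. By Lemma 1(c), at most $4q$ classes have more than half of $\|\zeta_k\|^2$ in $\mathcal H$. Remove these from the $n_j$ classes. Let $\mathcal S$ be the remaining family, $n$ its size and $\mathcal U$ its union.

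We may assume $n\ge1/\alpha$, so that $\mathbb P(\mathcal U)\ge n\alpha e^{-j}\ge e^{-j}$. By (12), on at least half of $\mathcal U$ the projection of $Z$ onto $\mathcal H$ has norm at least $\sigma_q\sqrt{2c_0q}$. A uniform unit vector $u\in\mathcal H$ satisfies $\mathbb E|\langle u,v\rangle|\gtrsim\|v\|/\sqrt q$ for every $v\in\mathcal H$. Hence some unit vector $u$ has
$$\mathbb E\big[|\langle u,Z\rangle|;\mathcal U\big]\gtrsim\sigma_q\,n\alpha e^{-j}.$$
On the other hand, apply (11) to unit vectors orthogonal to $\mathcal H$. For $k\in\mathcal S$ this gives
$$\|\zeta_k\|\lesssim\frac{j\sigma_q}{\sqrt\alpha}\,\alpha e^{-j}.$$
Lemma 1(b) now yields $n^2\lesssim nj^2/\alpha$. Thus $n_j\le n+4q\lesssim j^2/\alpha$.

Fewer than $1/\alpha$ classes have mass above $\alpha$. Therefore $O(j_0^3/\alpha)$ classes have mass above $\alpha e^{-j_0}$, and the others have total mass $O(\sum_{j>j_0}j^2e^{-j})$. Choose the integer $j_0$ to be a large enough constant times $\log(1/\varepsilon)$, rounded up. ∎

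### A.5. Proof of Theorem 3

Scaling does not affect optimality, so take $X=\pi-\mathbf 1/K$. Put $\theta=K\alpha$. Let $\mathbb P_a$ have density $K\pi_a$ with respect to $\mathbb P$. It is the Dirichlet law with its $a$-th parameter raised to $1+\alpha$. We have
$$\mathbb P=\frac1K\sum_a\mathbb P_a,\qquad Kz_k(a)=\mathbb P_a(\mathcal C_k)-p_k,\qquad Y_k=\sum_az_k(a)\pi_a.$$
In the Gamma representation of $\mathbb P_a$, the variable $G_a$ stochastically dominates a standard exponential, so $\mathbb P_a(G_a\le x)\le x$. Conditioning on the other coordinates gives, for $t_b\ge0$,
$$\mathbb P_a\Big(\pi_a\le\sum_{b\ne a}t_b\pi_b\Big)\le\alpha\sum_{b\ne a}t_b. \tag{13}$$

*Step 1: each vertex lies mostly in one class.* Let $k(a)$ maximize $z_k(a)$ over $k$. Put $\delta=\sqrt\theta/8$ and $\mathcal E=\{\pi_a>1-\delta\}\setminus\mathcal C_{k(a)}$. On $\mathcal E$ we have $\max_lY_l-Y_{k(a)}\le2\delta/K$ and $\pi_a-1/K\ge1/4$.

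Moving $\mathcal E$ into class $k(a)$ cannot increase $V$. Expanding the squares gives
$$\frac{\mathbb P(\mathcal E)^2}{16}\le\|\mathbb E[X;\mathcal E]\|^2\le2\,\mathbb E\big[\max_lY_l-Y_{k(a)};\mathcal E\big]\le\frac{4\delta}K\,\mathbb P(\mathcal E).$$
Thus $\mathbb P_a(\mathcal E)\le K\mathbb P(\mathcal E)\le64\delta$. The mean of $1-\pi_a$ under $\mathbb P_a$ is at most $\theta$, so Markov's inequality gives
$$\mathbb P_a(\mathcal C_{k(a)})\ge1-64\delta-\theta/\delta=1-16\sqrt\theta\ge\tfrac34. \tag{14}$$

*Step 2: the largest class.* Let class 1 have the largest mass. Put $\mathcal I=\{a:k(a)=1\}$ and $n=|\mathcal I|$. For $a\notin\mathcal I$, (14) and $p_1\ge p_{k(a)}$ give
$$K\big(z_{k(a)}(a)-z_1(a)\big)\ge\tfrac12,\qquad K\big(z_1(b)-z_{k(a)}(b)\big)\le\mathbb P_b(\mathcal C_1)\quad\text{for all }b.$$
On $\mathcal C_1$ we therefore have $\pi_a\le2\sum_{b\ne a}\mathbb P_b(\mathcal C_1)\pi_b$. By (13), $\mathbb P_a(\mathcal C_1)\le2\theta p_1$ for $a\notin\mathcal I$. Averaging over all $a$ yields
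$$p_1\le\frac n{(1-2\theta)K}. \tag{15}$$

*Step 3: splitting.* Suppose that $n\ge2$. Divide $\mathcal I$ into sets $\mathcal I_+,\mathcal I_-$ of sizes $n_+,n_-\ge n/3$. Split $\mathcal C_1$ into $\mathcal C_+$ and $\mathcal C_-$ according to which set carries more membership.

For $a\in\mathcal I_\pm$, (13) gives $\mathbb P_a(\mathcal C_\mp)\le n_\mp\alpha\le\theta$. Then (14) gives $\mathbb P_a(\mathcal C_\pm)\ge1/2$, so $\mathbb P(\mathcal C_\pm)\ge n_\pm/(2K)$. For $a\notin\mathcal I$, Step 2 gives $\mathbb P_a(\mathcal C_+)\mathbb P_a(\mathcal C_-)\le\theta^2p_1^2$. Using (15), the moments $z_\pm$ of the two parts satisfy
$$\begin{aligned}K\langle z_+,z_-\rangle&=\frac1K\sum_a\mathbb P_a(\mathcal C_+)\mathbb P_a(\mathcal C_-)-\mathbb P(\mathcal C_+)\mathbb P(\mathcal C_-)\\&\le\frac{n_+n_-}{K^2}\Big(2\theta+36\theta^2-\frac14\Big)<0.\end{aligned}$$
The split increases $V$, which is a contradiction.

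Hence $n=1$, and by (15) every class has mass below $3/(2K)$. By (14), the map $a\mapsto k(a)$ is then injective, and each class $k(a)$ has mass at least $3/(4K)$. Lemma 1(a) gives $m\le K$, so there are no other classes. ∎

### A.6. Proof of Lemma 3

Couple $X_n$ and $X$ so that $\mathbb E\|X_n-X\|=\varepsilon_n\to0$. A fuzzy partition $f$ for $X_n$ induces the fuzzy partition $\mathbb E[f_k(X_n)\mid X]$ for $X$. The masses are unchanged, and the norms of the changes in the moments add up to at most $\varepsilon_n$. The values therefore differ by at most $\varepsilon_n(\mathbb E\|X\|+\mathbb E\|X_n\|)$. The same holds with the roles reversed. This proves the first assertion and reduces the second to the case $X_n=X$.

Order the classes of each partition by decreasing mass, so that $p_k\le1/k$. Then
$$\sum_{k>q}\|z_k\|^2\le\mathbb E\|X\|\cdot\sup\big\{\mathbb E[\|X\|h]:0\le h\le1,\ \mathbb Eh\le1/q\big\}.$$
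The right side tends to zero as $q\to\infty$ and does not depend on the partition.

Along a subsequence, the $k$-th functions converge weak-* in $L^\infty$ of the law of $X$ to some $f_k$, for every $k$. The limits satisfy $\sum_kf_k\le1$ and, by the tail bound, $\sum_k\|\mathbb E[Xf_k(X)]\|^2=V^*$. If $1-\sum_kf_k$ had positive mass, cutting it by a hyperplane through the origin would complete $(f_k)$ to a partition of value above $V^*$. Hence $(f_k)$ is an optimal partition. The masses converge coordinatewise to a probability vector, so they converge in $\ell_1$. ∎

### A.7. Proof of Theorem 4

Put $E=R-\mathscr R$ and $\Delta=\sup_{\|u\|=1}\sum_i|E(i,:)u|$. For a vector $\epsilon$ of independent random signs, $F\epsilon\in[-1,1]^N$. Thus, for every membership matrix $F$,
$$\|E'F\|_F^2=\mathbb E_\epsilon\|E'F\epsilon\|^2\le\Delta^2.$$
The entries of $E$ are independent and centered, with variances at most $\rho$. The standard symmetrization and contraction inequalities [19] give
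$$\mathbb E\Delta\le\sup_{\|u\|=1}\sum_i\mathbb E|E(i,:)u|+4\,\mathbb E\Big\|\sum_i\epsilon_iE(i,:)\Big\|\le N\sqrt\rho+4\sqrt{\rho NJ}.$$
By Assumption 1, this is $o(\rho N\sqrt J)$.

Write $H=\Pi'F/N$, so that $\|H\|_F\le1$. Uniformly in $F$, in Frobenius norm,
$$\frac{R'F}{\rho N\sqrt J}=\frac{BH}{\sqrt J}+o_P(1),\qquad\frac c{\rho N\sqrt J}=\frac{B\bar\pi}{\sqrt J}+o_P(1).$$
Substituting into (1) gives, again uniformly,
$$Q(F)=\frac{\operatorname{tr}(H'\Gamma H)}{\bar\pi'\Gamma\bar\pi}-\frac{\|H'\Gamma\bar\pi\|^2}{(\bar\pi'\Gamma\bar\pi)^2}+o_P(1)=\|\Lambda H\|_F^2+o_P(1). \tag{16}$$

Let $i$ be uniform on $\{1,\dots,N\}$ and put $X_N=\Lambda\Pi(i,:)'$. Then $X_N\to X$ in $W_1$, because the simplex is compact. The quantity $\|\Lambda H\|_F^2$ is the value of the fuzzy partition $\mathbb E[F(i,k)\mid X_N]$, whose masses are the column means of $F$. Every finite fuzzy partition for $X_N$ arises in this way, and merging the tail of a countable partition changes its value arbitrarily little. Lemma 3 and (16) therefore give $\sup_FQ(F)\to V^*$.

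Lemma 3 also shows that for each $\varepsilon>0$ there is $\delta>0$ with the following property for large $N$: any $F$ with $\|\Lambda H\|_F^2\ge V^*-\delta$ has ordered column means within $\varepsilon$ of an optimal mass vector. With (16) and Theorem 1, this proves the assertions about $\hat F$.

For consistent $\hat\Pi$ we have $\Pi'\hat\Pi/N\to\mathbb E[\pi\pi']$, so (16) gives $Q(\hat\Pi)\to V_0$. The vector $\pi$ is a function of $X$ and defines a fuzzy partition that is not hard. Lemma 1(a) gives $V_0<V^*$. ∎

### A.8. Proof of Proposition 1

(a) Let $U$ be the first principal component of $X$, with variance $\sigma^2$. By the Cauchy–Schwarz inequality,
$$V_0\le\sigma^2\sum_a\operatorname{Var}(\pi_a)=\sigma^2\,\frac{1-\|\bar\pi\|^2}{1+\sum_a\alpha_a}\le\sigma^2\,\frac{K-1}{K(K+1)}.$$
Put $p=\mathbb P(U>0)$ and $b=\mathbb EU_+=\mathbb EU_-$. Log-concavity gives $p\,\mathbb P(U>s+t)\le\mathbb P(U>s)\,\mathbb P(U>t)$ for $s,t\ge0$. Integrating in $s$ and $t$ gives $\mathbb EU_+^2\le2b^2/p$. Likewise $\mathbb EU_-^2\le2b^2/(1-p)$.

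The partition by the sign of $U$ thus has value at least $2b^2\ge p(1-p)\sigma^2$. Grünbaum's inequality for centered log-concave variables [17] states that $1/e\le p\le1-1/e$, and the claim follows.

(b) Take $X=\pi-\mathbf 1/K$. For $2\le n\le K$, classify subjects by the largest of $\pi_1,\dots,\pi_n$. The Gamma variables are now standard exponentials, and the maximum of $n$ of them has mean $1+h_n$, where $h_n=\sum_{i=2}^n1/i$.

The vector $Kz_k=\mathbb E[G-\mathbf 1;\mathcal C_k]$ has entry $h_n/n$ in position $k$. Its other entries among the first $n$ equal $-h_n/(n(n-1))$, and the rest vanish. The partition therefore has value
$$v_n=\frac{h_n^2}{K^2(n-1)}.$$
With $x=(n+1)h_n$, the inequality $v_{n+1}<v_n$ is equivalent to $(2x+1)(n-1)<x^2$. It holds if $x\ge2n-3/2$, that is, if $h_n\ge2-7/(2(n+1))$. This is true for $n=7$, since $h_7=223/140>25/16$. For larger $n$, the left side increases faster than the right. Hence $v_K<v_7$ for all $K\ge8$. ∎
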